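# The Smallest Recoverable Bicliques in Barabási–Albert Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a biclique planted in Barabási–Albert noise can be and still be found. The input is the $GF[q]$-sum of an $a\times b$ biclique of fixed size and an $N\times N$ matrix grown by the bipartite Barabási–Albert process. The process starts from a complete seed and adds $s\ge2$ edges per vertex, and the order of arrival is uniformly random and hidden. For this process Ramon, Miettinen and Vreeken required $a,b>4s$. We show that exact recovery with high probability is possible if and only if $a,b\ge 2$, for every fixed $s$, and that it then takes linear time.

Below this threshold we find the shortest list of candidates that contains the biclique with probability $1-\varepsilon$ as $N\to\infty$. For a $1\times b$ star with $b\ge2$ and small $\varepsilon$, its length is exactly $\binom{s+b}{b}$. Even a single planted edge can be confined to a list whose length does not depend on $N$. The optimal length is $\Theta\big((\log 1/\varepsilon)^{2s/(s+1)}\big)$. The lower bounds hold for all estimators.

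## 1 Introduction

This paper asks where the recovery of a planted biclique from scale-free noise becomes impossible. We observe $B=A\oplus uv$, where $A$ is a random matrix over $GF[q]$ and $uv$ is a rank-1 matrix with $a$ non-zero rows and $b$ non-zero columns. The task is to find $uv$.

Ramon, Miettinen and Vreeken [14] posed this question for several noise models. For the bipartite Barabási–Albert process with $s$ edges per vertex, they showed that most of the biclique survives the noise when $a,b>4s$, and concluded that it suffices to search for bicliques of size $4s$. They gave no lower bound. One might expect a threshold that grows with $s$, since the process itself can create $s\times s$ bicliques.

We show that the threshold is $2\times2$ for every fixed $s\ge 2$. Our main result concerns what lies below it. In Erdős–Rényi noise of the same density, one extra edge is indistinguishable from all the other edges. In Barabási–Albert noise it can be narrowed down to

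$$\Theta\big((\log 1/\varepsilon)^{2s/(s+1)}\big)$$

candidates with error probability $\varepsilon$, and no estimator can improve on this order.

The upper bounds come from repeatedly deleting vertices of degree at most $s$. This leaves the seed, the planted vertices and their ancestors, and among these the planted vertices have few descendants. For the lower bound we construct many growth histories that produce the same matrix $B$ but name different edges as the planted one.

Our setting differs from that of [14] in two respects. First, the position of the biclique is independent of the order of arrival, whereas their counting bound holds for every position. Second, we allow any estimator. They call a biclique recoverable if it is the best rank-1 approximation of $B$. With high probability no biclique of fixed size has that property, because a single row of large degree is a better approximation. We treat square matrices, and Definition 1 fixes the seed and the sampling convention, which [14] leaves open.

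## 2 Related Work

Recovery of planted subgraphs has mostly been studied against independent edges. Ames and Vavasis [1] recover bicliques of size $\Omega(\sqrt N)$ by convex programming. Massoulié, Stephan and Towsley [13] study planted trees, and Lee et al. [9] and Huleihel [6] study general subgraphs. For preferential attachment, Liang, van der Hofstad and Litvak [10] search for an anomalous vertex that attracts extra edges during the growth. The closest result on our problem that we know of is the one in [14].

Lists whose length does not depend on the size of the graph are familiar from root finding, where we follow the formulation of Bubeck, Devroye and Lugosi [4]. Devroye, Lugosi and Maitra [5] find the root of a uniform attachment tree in spite of added edges. Here the added edge is the object sought.

Several of our tools adapt known ideas. Magner et al. [12] recover the directions of edges by peeling. Briend et al. [3] use the number of descendants as a measure of age in trees. Łuczak, Magner and Szpankowski [11] use the fact that the admissible arrival orders of a preferential attachment graph are equally likely, and Kaddouri, Naulet and Gassiat [8] permute arrival times to prove a lower bound for change-point detection. Our limit tree is part of the local limit of Berger et al. [2]. We prove the convergence we need, since their theorem does not cover the bipartite process. Janson and Lo [7] count the vertices that we call ancestors, and the Gamma limit below also appears in their work.

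## 3 Identifying the Smallest Bicliques

We first state the result and develop the tools common to all cases. We then treat bicliques and stars, and finally the single edge.

### 3.1 The Model and the Main Result

Throughout, $s\ge2$, $a$ and $b$ are fixed and $N\to\infty$. We identify matrices with bipartite graphs and write

$$\alpha=\frac{2s}{s+1},\qquad \beta=\frac{2s+1}{2s+2}.$$

**Definition 1 (bipartite Barabási–Albert matrix).** The seed $G_{s+1}$ is the complete bipartite graph on rows and columns of *ranks* $1,\dots,s+1$. To form $G_{t+1}$, add a row and a column of rank $t+1$. Each is independently joined to a set of $s$ *parents* on the opposite side of $G_t$, chosen with probability proportional to the product of their degrees. Equivalently, it makes $s$ independent degree-proportional draws, conditioned to be distinct.

Give every row index and column index $w$ an independent uniform *birth time* $x(w)\in(0,1)$. The index with the $i$-th smallest birth time on its side takes the role of the vertex of rank $i$ in $G_N$. Call the resulting graph $G$. The matrix $A$ has independent uniform non-zero elements of $GF[q]$ on the edges of $G$, and zeros elsewhere.

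This is Algorithm 1 of [14] with $N=M$, followed by a random shuffle of the rows and columns. An estimator sees only $B=A\oplus uv$.

**Definition 2 (list size).** Let $K_{a,b}(\varepsilon)$ be the least $K$ for which some estimator outputs at most $K$ matrices and satisfies

$$\limsup_{N\to\infty}\ \max_{|u|=a,\ |v|=b}\Pr(uv\text{ is not on the list})\le\varepsilon .$$

Here $|\cdot|$ counts non-zero entries. The estimator may be randomized and computationally unbounded.

By symmetry we may assume $a\le b$.

**Theorem 1.** *In the model of Definition 1, with $s\ge2$, $q$, $a$ and $b$ fixed, the following hold.*

1. *If $a,b\ge2$, then $uv$ can be recovered exactly with probability $1-o(1)$.*
2. *If $b\ge2$, then $K_{1,b}(\varepsilon)\le\binom{s+b}{b}$, with equality for all sufficiently small $\varepsilon$.*
3. *There are $c_s,C_s>0$ such that, for all sufficiently small $\varepsilon$,*
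$$c_s(\log1/\varepsilon)^{\alpha}\le K_{1,1}(\varepsilon)\le C_s(\log1/\varepsilon)^{\alpha}.$$

For the lower bounds we place the biclique uniformly at random, so it suffices to consider deterministic estimators.

It also suffices to take $q=2$. The supports of $A$ and $uv$ meet with probability $O(1/N)$. When they are disjoint, the values of $uv$ can be read from $B$ once its support is known, so the upper bounds transfer to every $q$. In the lower bounds $a=1$, and we may give the planted cells independent uniform non-zero values. The non-zero values of $B$ can then be simulated from its support, so the lower bounds transfer too.

### 3.2 Common Tools

The graph $G_t$ has $m_t=2st-s^2+1$ edges and maximum degree $\Delta_t\le t$. Let $\sigma_j$ be the $j$-th elementary symmetric polynomial. For a non-negative vector with sum $m$ and maximum $\Delta$,

$$(m-(j-1)\Delta)\,\sigma_{j-1}\le j\sigma_j\le m\,\sigma_{j-1}.\tag{1}$$

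**Lemma 1.** *Given $G_t$, a vertex of degree $d$ acquires a child of rank $t+1$ with a probability $p$ that satisfies*

$$\frac{s}{2t}\le p\le\frac{sd}{m_t-(s-1)\Delta_t}\le\frac{s}{s+1}\cdot\frac{d}{t-s+1}.$$

*Moreover, $\Pr(\Delta_t>t^\beta)=O(t^{-j})$ for every fixed $j$.*

*Proof.* Evaluate $\sigma_j$ on the degrees on the side of the vertex, and $\sigma_j^-$ on the same degrees with the vertex omitted. Then $p=d\sigma_{s-1}^-/\sigma_s$ and $\sigma_s=d\sigma_{s-1}^-+\sigma_s^-$. The upper bounds follow from (1) and $\Delta_t\le t$. By (1) and $d\ge s$, we also have $p\ge sd/(m_t+(s-1)d)\ge s/(2t)$.

In one round, the product $d(d+1)\cdots(d+i-1)$ is multiplied in expectation by $1+ip/d$. Its mean at time $t$ is therefore $O(t^{is/(s+1)})$. Markov's inequality and a union bound give $\Pr(\Delta_t>t^\beta)=O(t^{1-i/(2s+2)})$ for every fixed $i$. □

An *ancestor* of $w$ is a vertex reached from $w$ by zero or more steps to a parent. Its *generation* is the least number of steps needed. *Descendants* are defined in the same way using children. To a birth time $x$ we associate the *level* $\tau=-\frac12\log x$, so older vertices have higher levels.

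**Definition 3 (limit tree).** The root has a uniform birth time. Every ancestor of the root has $s$ parents, whose levels exceed its own by independent $\mathrm{Exp}(1)$ variables.

Each ancestor $w$ also carries a *bush*, grown independently as the level decreases from $\tau(w)$ to $0$. The bush starts as $w$ alone, with weight $s$ if $w$ is the root and weight $s+1$ otherwise. A vertex of weight $d$ bears children at rate $d$. Each birth increases its weight by one, and the child starts with weight $s$. Let $X(w)$ be the final size of the bush, including $w$.

We use two standard facts about linear birth processes.

**(F1)** Each birth adds $s+1$ to the total weight of a bush. So, given the levels of the ancestors, $X(w)$ is geometric on $\{1,2,\dots\}$ with mean $e^{(s+1)\tau(w)}$, or stochastically smaller if $w$ is the root. Births at level $\tau'$ have intensity at most $(s+1)e^{(s+1)(\tau(w)-\tau')}$.

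**(F2)** Let $n(t)$ count the ancestors of the root, other than the root itself, at most $t$ levels above it. This is a birth process with rate $s+(s-1)n$. Hence, with $\pi=e^{-(s-1)t}$,

$$\mathbb E z^{n(t)}=\left(\frac{\pi}{1-(1-\pi)z}\right)^{s/(s-1)}.$$

In particular, $\mathbb En(t)=\frac{s}{s-1}(e^{(s-1)t}-1)$, and $\pi n(t)$ converges in distribution to a Gamma variable as $t\to\infty$. Since $e^{\pi/2}\le(1-\pi/2)^{-1}$, we also have $\mathbb Ee^{\pi n(t)/2}\le4$. The same holds above any given ancestor.

Fix finitely many indices of $G$ and call them *roots*. Their *$R$-neighbourhood* is the subgraph of $G$ induced by their ancestors of generation at most $R$ and all descendants of those ancestors. Its edges are directed from child to parent.

**Lemma 2.** *Fix $R$ and $r$ roots. The shape and birth times of the $R$-neighbourhood converge jointly in distribution to those of $r$ independent limit trees, restricted to the ancestors of generation at most $R$ and their bushes.*

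*Proof.* Order the parents of each vertex at random and its children by rank. Put $y_w=(\operatorname{rank}(w)-U_w)/N$, where the $U_w$ are independent and uniform on $(0,1)$. Since $\max_w|y_w-x(w)|\to0$ in probability, we may work with $y$.

Fix a possible limit shape $F$ and distinct values $y_w\in(0,1)$ consistent with it. We bound from below the probability of obtaining $F$ with ranks $\lceil Ny_w\rceil$. The roots have their prescribed ranks with probability $(1+o(1))N^{-r}$.

Now expose the rounds, starting at the smallest prescribed rank. While $\Delta_t\le t^\beta$, (1) gives $\sigma_j=(1+o(1))(2st)^j/j!$ for $j\le s$, even with the vertices of $F$ omitted. Write $d_p$ for the current degree of $p$. There are three kinds of new vertex.

- An ancestor of generation less than $R$ takes its prescribed ordered parents with probability $(1+o(1))\prod_p \frac{d_p}{2st}$.
- A vertex of $F$ that is not an ancestor takes its prescribed parent $p$, and $s-1$ parents outside $F$, with probability $(1+o(1))d_p/(2t)$.
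- Any other vertex avoids $F$ with probability at least $1-(1+o(1))\sum_p d_p/(2t)$. The sum is over the existing vertices of $F$ on the opposite side.

By Lemma 1, the possibility that $\Delta_t>t^\beta$ in one of these rounds costs an additive $o(N^{-|F|})$. With $\tau_w=-\frac12\log y_w$, the product of the bounds of the third kind tends to

$$\prod_{w\in F}\exp\Big(-s\tau_w-\sum_{c\text{ child of }w}\tau_c\Big).$$

Multiplying the probability by $N^{|F|}$ gives the density of $y$. We group its limiting factors by parent and use $|d\tau|=dy/(2y)$. A root or a non-ancestor $w$ with children $c_1,\dots,c_n$ contributes

$$s(s+1)\cdots(s+n-1)\,e^{-s\tau_w-\sum_i\tau_{c_i}}\prod_i d\tau_{c_i}.$$

This is the density of the births to a vertex of initial weight $s$. Any other ancestor $w$ has one further child $w'$, which is an ancestor. It contributes

$$\frac{s(s+1)\cdots(s+n)}{2s\,y_{w'}}\,e^{-s\tau_w-\tau_{w'}-\sum_i\tau_{c_i}}\,dy_w\prod_i d\tau_{c_i},$$

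which equals

$$e^{-(\tau_w-\tau_{w'})}d\tau_w\cdot(s+1)\cdots(s+n)\,e^{-(s+1)\tau_w-\sum_i\tau_{c_i}}\prod_i d\tau_{c_i}.$$

This describes an $\mathrm{Exp}(1)$ increment followed by births from initial weight $s+1$.

Thus the lower limit of the density is almost everywhere at least the density of the limit trees. The latter has total mass one, so Fatou's lemma gives convergence of the shape and $y$ in total variation. □

The next lemma shows that ancestors outside this neighbourhood cannot be mistaken for planted vertices.

**Lemma 3.** *Fix the roots, $D$ and $\eta>0$. There is $R\ge1$ such that, for large $N$, the following holds with probability at least $1-\eta$. Every seed vertex has degree greater than $D$ in $G$, and so does every ancestor of a root of generation at least $R$.*

*Proof.* Put $\zeta=1/(6s+3)$. By Lemma 1, we can choose $t_0>s+1$ so that the event $\mathcal D=\{\Delta_t\le t^\beta\text{ for all }t\ge t_0\}$ has probability at least $1-\eta/4$. We can also ensure that $p\le(1+\zeta)d/(2t)$ whenever $t\ge t_0$ and $\Delta_t\le t^\beta$. Since $p\ge s/(2t)$, the degrees of the vertices of rank below $t_0$ tend to infinity almost surely.

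Let $w$ have rank $i\ge t_0$. Let $d_t$ be its degree in $G_t$, and let $W_t$ be the total degree of its descendants in $G_t$. Each new edge into the set of descendants adds at most $s+1$ to $W_t$. So when $\Delta_t\le t^\beta$,

$$\frac{\mathbb E[W_{t+1}\zeta^{d_{t+1}}\mid G_t]}{W_t\zeta^{d_t}}\le1-\frac{(1-\zeta)s}{2t}+\frac{(1+\zeta)(s+1)}{2t}=1+\frac{2}{3t}.$$

Set the process to zero after the first $t\ge t_0$ with $\Delta_t>t^\beta$. Iterating then gives $\mathbb E[W_N\zeta^{d_N}1_{\mathcal D}]=O((N/i)^{2/3})$.

The rank of a root is uniform and independent of the process, so the root descends from $w$ with conditional probability at most $W_N/N$. Consider the ancestors of the roots with degree at most $D$ and rank in $[t_0,\delta N]$. Their expected number on $\mathcal D$ is

$$O\Big(\frac{\zeta^{-D}}{N}\sum_{i\le\delta N}(N/i)^{2/3}\Big)=O(\zeta^{-D}\delta^{1/3}).$$

This is less than $\eta/4$ for small $\delta$. Finally, a limit tree has only finitely many ancestors below any given level. By Lemma 2 we can therefore choose $R$ so that, with probability at least $1-\eta/4$, all ancestors of generation $R$ have rank at most $\delta N$. Ancestors of higher generation then do too. □

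From now on the roots are the $a+b$ planted vertices. The *core* of $B$ is what remains after repeatedly deleting vertices of degree at most $s$. It is the largest subgraph of minimum degree at least $s+1$.

**Lemma 4.** *Suppose no planted cell is an edge of $G$. Then the core consists of the seed and the ancestors of the roots. When any other vertex is deleted, its remaining neighbours are exactly its parents.*

*Proof.* The stated set has minimum degree at least $s+1$. Indeed, each non-seed member has its $s$ parents in the set, and also a child in the set or a planted edge. If the core had vertices outside this set, one of largest rank among them would have only its parents as core neighbours, which is impossible.

Now suppose some vertex is deleted before one of its children, and take the first such vertex. Its own parents are still present, so its degree is at least $s+1$, a contradiction. Thus every deleted vertex goes after its children and before its parents. □

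For a core vertex $w$, let $X(w)$ be one plus the number of non-core vertices that reach $w$ by parent steps through non-core vertices. By Lemma 4, $X(w)$ can be computed from $B$.

This agrees with Definition 3 whenever the $R$-neighbourhood has a limit shape. The vertices of a bush, other than the ancestor that carries it, have no root among their descendants and so lie outside the core. In that case the non-root ancestors of generation at most $R$ have core degree exactly $s+1$. The planted rows have core degree $s+b$, and the planted columns have core degree $s+a$.

For the lower bounds we need to compare likelihoods. A *history* is a possible pair $(G,x)$. Let $\varphi(G,x)$ be its density, with respect to counting measure on $G$ and Lebesgue measure on $x$.

**Lemma 5.** *Fix $k$ and $\delta>0$. Let $(G,x)$ and $(G',x')$ be histories, where $G$ has maximum degree at most $N^\beta$. Suppose that all but at most $k$ vertices have the same birth time and the same parents in both, and that the exceptions have rank greater than $\delta N$ in both. Then, uniformly,*

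$$\frac{\varphi(G',x')}{\varphi(G,x)}=(1+o(1))\prod_w\frac{(d_{G'}(w)-1)!}{(d_G(w)-1)!}.$$

*Proof.* Multiplying the probabilities of all rounds gives

$$\varphi(G,x)=c_N\,\frac{\prod_w(d_G(w)-1)!}{\prod_{t=s+1}^{N-1}\sigma_s(\text{row degrees of }G_t)\,\sigma_s(\text{column degrees of }G_t)},$$

where $c_N$ does not depend on the history.

For $t\le\delta N$ we have $G_t=G'_t$. For larger $t$ the two graphs differ in $O(1)$ vertices and edges. Their degree vectors on either side, padded with zeros, have the same sum, so they differ by $O(1)$ transfers of one unit. A transfer from coordinate $i$ to coordinate $j$ changes $\sigma_s$ by $d_i-d_j-1$ times $\sigma_{s-2}$ of the other coordinates. This change is $O(N^{\beta+s-2})$, while $\sigma_s=\Omega(N^s)$ by (1). Over all rounds, the ratio of the denominators is $1+O(N^{\beta-1})$. □

### 3.3 Bicliques and Stars

Call a core vertex *heavy* if its core degree is at least $s+2$. Take a heavy vertex of least degree in $B$, and let $H$ be its connected component in the subgraph induced by the heavy vertices.

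**Lemma 6.** *With probability $1-o(1)$, $H$ is the planted biclique if $a,b\ge2$, and $H$ is the planted row alone if $a=1$ and $b\ge2$.*

*Proof.* Fix $\eta>0$. By Lemma 2 there is $D$ such that, with probability at least $1-\eta$, a given planted row is heavy and has degree at most $D$ in $B$. By Lemmas 3 and 4, outside a further event of probability $\eta$, the chosen heavy vertex is then an ancestor of generation less than $R$.

With probability $1-o(1)$ the $R$-neighbourhood has a limit shape, and its only heavy vertices are planted. It also contains every core neighbour of a planted vertex. Hence $H$ consists of exactly the heavy planted vertices. Let $\eta\to0$. □

This proves part 1 of Theorem 1. For a star, list all $b$-subsets of the $s+b$ core neighbours of its centre. This gives the upper bound in part 2. The next lemma shows that none of these subsets can be spared.

**Lemma 7.** *Let $a=1$. Every estimator that lists fewer than $\binom{s+b}{b}$ candidates errs with probability at least $\varepsilon_0-o(1)$, where $\varepsilon_0>0$ depends only on $s$ and $b$.*

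*Proof.* Consider the following event. The centre has rank greater than $N/2$, the leaves have rank at most $N/2$, and no planted cell is an edge of $G$. In addition, the parents of the centre have degree at most $D$, and $\Delta_N\le N^\beta$. By Lemmas 1 and 2, for a large constant $D$ this event has probability at least $2^{-b-2}$ when $N$ is large.

On this event the centre has exactly $s+b$ neighbours of smaller rank in $B$. Some $b$-subset of them is not listed. Declare the first such subset to be the leaves, and the other $s$ vertices to be the parents of the centre. Keep all birth times.

This produces a history and a planted star with the same $B$, and on them the estimator errs. By Lemma 5 the density is multiplied by at least $(1-o(1))D^{-s}$. Each outcome has at most $\binom{s+b}{b}$ preimages. So we may take $\varepsilon_0=2^{-b-2}D^{-s}/\binom{s+b}{b}$. □

### 3.4 A Single Edge: The Upper Bound

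When $a=b=1$, the core near the planted edge is an $(s+1)$-regular tree, so core degrees no longer help. We use the sizes of the bushes instead.

**Lemma 8.** *Let $a=b=1$ and $L\ge1$. Among the vertices of core degree $s+1$, take the $\lfloor(4s+5)L^\alpha\rfloor+2$ with the smallest $X$. They include a planted vertex with probability at least $1-18e^{-L}-o(1)$.*

*Proof.* We first work in two independent limit trees. Let $\rho$ be the root of smaller level, and put $\mu=e^{(s+1)\tau(\rho)}$. By (F1),

$$\Pr(X(\rho)>2L\mu)\le e^{-L}.$$

Let $Z$ count the non-root ancestors $w$, in either tree, with $X(w)\le2L\mu$. Write $t_w$ for the level of $w$ above its own root. Given the levels, $Z$ is a sum of independent indicators. By (F1), its conditional mean is at most

$$\Lambda=\sum_w\min\{1,\,2Le^{-(s+1)t_w}\}.$$

Let $\bar n(t)$ be the sum of the two processes in (F2), and define $t_1$ by $e^{(s+1)t_1}=2L$. Then

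$$\Lambda=\int_0^\infty\bar n(t_1+r)(s+1)e^{-(s+1)r}\,dr=\frac{s+1}{2}(2L)^{\alpha-1}V,$$

where

$$V=\int_0^\infty e^{-(s-1)(t_1+r)}\,\bar n(t_1+r)\,2e^{-2r}\,dr .$$

Jensen's inequality and (F2) give $\mathbb Ee^{V/2}\le16$. So outside an event of probability $16e^{-L}$, we have $V\le2L$ and hence $\Lambda\le2(s+1)L^\alpha$. Also $\mathbb E[e^Z\mid\text{levels}]\le e^{2\Lambda}$, so $\Pr(Z>2\Lambda+L)\le e^{-L}$. Altogether, with probability at least $1-18e^{-L}$, at most $(4s+5)L^\alpha$ non-root ancestors have $X$ at most the smaller of the two root values.

We now return to $B$. Given $\eta>0$, choose $D$ so that both roots have $X\le D$ with probability at least $1-\eta$. A vertex with core degree $s+1$ and $X\le D$ has degree at most $D+s$. By Lemmas 3 and 4, with probability at least $1-\eta-o(1)$, all such vertices are ancestors of generation less than some fixed $R$. Lemma 2 transfers the bound above to these ancestors. Let $\eta\to0$. □

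Take $L=\log(18/\varepsilon)$ and list the $s+1$ core edges at each selected vertex. This proves the upper bound in part 3.

### 3.5 A Single Edge: The Lower Bound

Let the planted edge $f$ join the row $\rho$ to the column $\rho'$. In this section $L$ is large but fixed as $N\to\infty$, and the constants $c,C,C',C''$ depend only on $s$. Put

$$T=\frac{\log L}{s-1},\qquad S=T+\frac{\log L}{s+1},\qquad\theta=e^{-2T}.$$

Thus

$$e^{(s-1)T}=L,\qquad e^{(s+1)(S-T)}=L,\qquad e^{(s-1)S}=L^\alpha .$$

These identities explain the exponent. About $L^\alpha$ ancestors lie below level $S$. To make an edge at one of them the planted edge, we reverse the path leading to it and place that path near level $T$. About $L$ other ancestors must then become older, and about $L$ descendants must become younger. We will show that this costs a factor of only $e^{O(L)}$ in probability.

We measure the distance of a birth time from $\theta$ by

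$$g(x)=\max\{x/\theta,\ \theta/x\}^{1/4}=e^{|\tau-T|/2}.$$

**Definition 4 (targets and costs).** A *target* is an ancestor $w\ne\rho$ of $\rho$ with level at most $S$. Let $\rho=z_0,z_1,\dots,z_\ell,z_{\ell+1}=w$ be the path to it. Define three sets:

- $M_1=\{z_0,\dots,z_\ell\}$.
- $M_2$ consists of the ancestors of $\rho$ or $\rho'$ that are outside $M_1$ and have $x>\theta$.
- $M_3$ consists of the vertices in the bushes of $z_0,\dots,z_\ell$ that are outside $M_1$ and have $x<4\theta$.

The *cost* of $w$ is $|M_1|\sqrt L+\sum_{z\in M_2\cup M_3}g(x(z))$.

On $M_1$ we have $|\tau-T|\le\log L$, so $g\le\sqrt L$ there. The cost therefore bounds the sum of $g$ over all three sets. Since $g\ge1$, it also bounds their total size.

**Lemma 9.** *There are $c,C>0$ with the following property. For every large $L$ there is $R$ such that, with probability at least $1/2$, two independent limit trees satisfy all of the following.*

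1. *Every ancestor of generation $R$ has level greater than $S$.*
2. *Every ancestor of level at most $S$ has $X\le e^L$.*
3. *At least $cL^\alpha$ targets have cost less than $CL$.*

*Proof.* We exclude five events, each of probability at most $1/10$.

First, condition 1 fails with probability at most $1/10$ if $R$ is large.

Second, by (F2) the levels of the ancestors have intensity $O(e^{(s-1)\tau})$. By (F1), the expected sum of $X$ over the ancestors of level at most $S$ is $O(e^{2sS})$. This is polynomial in $L$, so Markov's inequality gives condition 2.

Third, by the Gamma limit in (F2), there are at least $2cL^\alpha$ targets with probability at least $9/10$ if $c$ is small.

Fourth, the sum of $g$ over all ancestors of level less than $T$ has expectation

$$O\Big(\int_0^Te^{(s-1)\tau}e^{(T-\tau)/2}\,d\tau\Big)=O(L).$$

So with probability at least $9/10$, the contribution of $M_2$ is $O(L)$ for all targets at once.

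Fifth, for an ancestor $z$, let $h(z)$ be $\sqrt L$ plus the sum of $g$ over the other vertices of its bush that have $x<4\theta$. The rest of the cost of a target is $\sum_{z\in M_1}h(z)$. Given the levels of the ancestors, (F1) bounds the mean of $h(z)$ by

$$\sqrt L+\int_{T-\log2}^\infty(s+1)e^{(s+1)(\tau(z)-\tau')}e^{|\tau'-T|/2}\,d\tau'=\sqrt L+O\big(e^{(s+1)(\tau(z)-T)}\big).$$

An ancestor at level $\tau\le S$ belongs to $M_1$ for $O(e^{(s-1)(S-\tau)})$ targets in expectation. So the sum of $\sum_{z\in M_1}h(z)$ over all targets has expectation

$$O\Big(\int_0^Se^{(s-1)\tau}\big(\sqrt L+e^{(s+1)(\tau-T)}\big)e^{(s-1)(S-\tau)}\,d\tau\Big)=O(L^{\alpha+1}).$$

With probability at least $9/10$ this sum is at most $C'L^{\alpha+1}$. Then at most $cL^\alpha$ targets have $\sum_{z\in M_1}h(z)>C'L/c$. At least $cL^\alpha$ targets remain, and each has cost $O(L)$. □

Call a triple $(G,x,f)$ *good* if the $R$-neighbourhood of $\rho,\rho'$ has a limit shape, its birth times increase from parent to child, and it satisfies conditions 1–3.

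This event has a boundary of probability zero under the limit law. To see this, fix a shape and exclude the null set on which some birth time equals $\theta$, $4\theta$ or $e^{-2S}$. Each cost is then locally either constant or strictly monotone in some birth time. So by Lemma 2, $\Pr(\text{good})$ tends to a limit $p_0\ge1/2$.

Changing a few birth times shifts the ranks of the other rows relative to the columns. This could reverse an edge whose ends have almost equal ranks, so we must exclude such edges. Put $k=CL$ and $\lambda_i=\lfloor3k/g(i/N)\rfloor$. Call a history *spaced* if, for every $i$, no vertex of rank $i$ has a child of rank at most $i+\lambda_i$.

**Lemma 10.** $\liminf_{N\to\infty}\Pr(\text{good and spaced})\ge\frac12e^{-48sk}$.

*Proof.* We have $\lambda_i\le3k$, and $\lambda_i=0$ unless $i\ge\theta N/(3k)^4$. Let $\nu_t\le3k$ count the ranks $i$ with $i\le t<i+\lambda_i$. The vertices of these ranks are the ones forbidden as parents in round $t+1$. If there has been no violation so far, they all have degree $s$. By Lemma 1, each is then chosen with probability at most $s/t$ when $N$ is large. Moreover,

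$$\sum_t\frac{\nu_t}{t}\le\sum_i\frac{\lambda_i}{i}\le3k\int_0^\infty\frac{dy}{y\,g(y)}+o(1)=24k+o(1).$$

Hence $\Pr(\text{spaced})\ge\prod_t(1-2s\nu_t/t)\ge e^{-48sk}-o(1)$.

Let $Q=\Pr(\text{good}\mid G,x)$, where the probability is over the uniform cell $f$. Then $\mathbb EQ\to p_0$. Applying Lemma 2 to the four ends of two independent cells gives $\mathbb EQ^2\to p_0^2$. So $Q\to p_0$ in probability. Being spaced depends only on $(G,x)$, and the claim follows. □

**Lemma 11.** *There is $C''$ such that, for every large $L$, every estimator that lists fewer than $cL^\alpha$ cells errs with probability at least $e^{-C''L}$ for all large $N$.*

*Proof.* Let $\Omega$ be the set of good, spaced triples $(G,x,f)$ for which $\Delta_N\le N^\beta$ and $|x(z)-\operatorname{rank}(z)/N|\le N^{-1/3}$ for all $z$. The last two conditions fail with probability $o(1)$. We map $\Omega$ into the event that the estimator errs.

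Distinct targets $w$ give distinct edges $f'=\{z_\ell,w\}$. So some target of cost less than $k$ has $f'$ missing from the list. Choose the one with the smallest index, and put

$$G'=G+f-f'.$$

Planting $f'$ in $G'$ gives the same matrix $B$, on which the estimator omits $f'$.

We reverse the path as follows. For $0\le i\le\ell$, the vertex $z_i$ exchanges its parent $z_{i+1}$ for $z_{i-1}$, where $z_{-1}=\rho'$. All other vertices keep their parents. The new birth times are

$$x'(z)=\begin{cases}3\theta-\theta x(z)\in(2\theta,3\theta),&z\in M_1,\\ 2\theta-\theta^2/x(z)\in(\theta,2\theta),&z\in M_2,\\ 3\theta+x(z)/4\in(3\theta,4\theta),&z\in M_3,\\ x(z),&\text{otherwise.}\end{cases}\tag{2}$$

Here $4\theta<1$ because $L$ is large. Call the vertices of $M_1\cup M_2\cup M_3$ *moved*. There are at most $k$ of them. Their old and new birth times are at least $e^{-2S}$, so the seed is unchanged. To show that $(G',x')$ is a history, we must check that every parent has a smaller new rank than its child.

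*Edges with a moved end.* On the ancestors outside $M_1$, (2) is a continuous, strictly increasing map with $x'\le x$ and $x'<2\theta$. On the bushes of $z_0,\dots,z_\ell$, excluding $M_1$, it is a continuous, strictly increasing map with $x'\ge x$ and $x'>3\theta$. On $M_1$ it reverses the order and takes values in $(2\theta,3\theta)$. It fixes the remaining bush vertices. Hence $x'$ increases from parent to child along every edge of $G'$ inside the neighbourhood.

The only other edges with a moved end join some $z\in M_3$ to a parent $p$ outside the neighbourhood. For these,

$$x'(z)-x'(p)\ge x'(z)-x(z)-2N^{-1/3}.$$

For each shape and target, the gaps along the edges inside the neighbourhood, and the differences $x'(z)-x(z)$ on $M_3$, are positive continuous functions of the birth times. By Lemma 2, after removing a set of probability $o(1)$ from $\Omega$, they all exceed $N^{-1/4}$. New ranks divided by $N$ are within $O(N^{-1/3})$ of new birth times. So all edges with a moved end are correctly ordered.

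*Edges with no moved end.* Take an unmoved vertex with birth time $y$. Its rank shifts by at most the number of moved $z$ for which $y$ lies between $x(z)$ and $x'(z)$. For such $z$,

$$g(y)\le\max\{g(x(z)),\,g(x'(z))\}\le\sqrt2\,g(x(z)).$$

The shift is therefore at most $\min\{k,\sqrt2k/g(y)\}$, and it is zero if $y<e^{-2S}$.

Suppose an edge with old ranks $i<j$ loses its order. Then $j-i$ is at most the sum of the two shifts, and in particular at most $2k$. So both birth times equal $i/N+o(1)$ and are at least $e^{-2S}-o(1)$. It follows that

$$j-i\le(2\sqrt2+o(1))\,k/g(i/N)\le3k/g(i/N).$$

Thus $j-i\le\lambda_i$, which is impossible in a spaced history. We conclude that $(G',x')$ is a history.

*Density.* Only the two ends of $f'$ can lose degree, and each loses at most one. Their degrees are at most $s+e^L$ by condition 2. Lemma 5 with $\delta=e^{-2S}/2$ gives $\varphi(G',x')\ge e^{-3L}\varphi(G,x)$.

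*Volume.* Partition $\Omega$ according to $G$, $f$, the path and the three moved sets. On each part, (2) is a smooth injection that acts coordinatewise. The absolute derivative is $\theta\ge e^{-8\sqrt L}$ on $M_1$. It is $g^{-8}\ge e^{-8g}$ on $M_2$, and $1/4\ge e^{-8g}$ on $M_3$. Since the cost is less than $k$, the Jacobian is at least $e^{-8k}$ in absolute value.

*Preimages.* In the new history, $z_\ell,\dots,z_0,\rho'$ starts at an end of $f'$ and takes at most $k$ steps to a parent. There are at most $4s^k$ such sequences. The image and the sequence determine $f$, $G$ and the old parent relation. They therefore determine the neighbourhood, and hence which of the injective maps above was applied to each vertex. So they determine $x$. Each image thus has at most $4s^k$ preimages.

The planted cell is uniform, so the change of variables formula gives

$$\Pr(\text{error})\ge\frac{e^{-3L}e^{-8k}}{4s^k}\Pr(\Omega).$$

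Lemma 10 and $k=CL$ complete the proof. □

Take $L=\log(1/\varepsilon)/(2C'')$. Then $e^{-C''L}>\varepsilon$, so $K_{1,1}(\varepsilon)\ge cL^\alpha$ for small $\varepsilon$. This completes the proof of Theorem 1.

## 4 Algorithm

One procedure attains all three upper bounds. It receives the non-zero entries of $B$, of which there are $O(N)$.

1. Repeatedly delete a vertex of degree at most $s$, recording its remaining neighbours as its parents.
2. If $a,b\ge2$, compute the component $H$ of Section 3.3 and return the corresponding block of $B$.
3. If $a=1$ and $b\ge2$, compute $H$. Return all stars formed by its vertex and $b$ of that vertex's $s+b$ core neighbours.
4. If $a=b=1$, compute $X(w)$ for every vertex of core degree $s+1$. Return the core edges at the vertices selected in Lemma 8, with $L=\log(18/\varepsilon)$.

Ties are broken arbitrarily. If $H$ does not exist or does not have the expected form, the procedure returns nothing. Steps 1–3 take $O(N)$ time. Step 4 takes $O(N^2)$ time, using one search along the recorded edges for each core vertex.

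## 5 Conclusion

We determined which bicliques of fixed size can be recovered from the Barabási–Albert process of Definition 1, with $s\ge2$ and a hidden random order of arrival. The size $4s$ of [14] can be lowered to $2$, and exact recovery is impossible below that. For small $\varepsilon$, a star with $b\ge2$ leaves needs exactly $\binom{s+b}{b}$ candidates. A single edge needs $\Theta((\log1/\varepsilon)^{2s/(s+1)})$ candidates, so counting descendants is optimal up to a constant factor.

Like the argument in [14], our upper bounds rely on every new vertex bringing exactly $s$ edges. They do not apply to the model in [14] that prescribes only the degree distribution. We leave open the leading constant for a single edge, and what survives when the number of edges per vertex is random.
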